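\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PMI}{\mathrm{PMI}}
\newcommand{\hPMI}{\widehat{\PMI}}
\newcommand{\tPMI}{\widetilde{\PMI}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf A Short Proof of Entrywise Asymptotic Normality for the Low-Rank PMI Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowledge graphs for Electronic Health Records are often built by truncating the spectrum of an empirical pointwise mutual information (PMI) matrix. \citet{xu} justified tests for the edges of such a graph by an entrywise central limit theorem under a dynamic log-linear topic model. We give a short, self-contained proof under their assumptions. We couple the records with independent uniform sequences. One variance bound shows that the difference of the two centered co-occurrence matrices, in Frobenius norm, is negligible even against the standard deviation of a single entry. No exponential concentration inequality or eigenvector perturbation bound is needed. The proof removes a balance condition on the record lengths and gives the asymptotic variance explicitly. It also corrects the statement on the diagonal, where the limiting variance is two rather than one.
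\end{abstract}

\noindent{\it Keywords:} coupling, low-rank models, pointwise mutual information, central limit theorem

\section{Introduction}

An Electronic Health Record (EHR) can be read as a sequence of codes for diagnoses, drugs and procedures. Related codes tend to occur close together, so co-occurrence counts carry information about the graph of their relations. A common way to extract it, borrowed from word embedding, is to factorize the pointwise mutual information (PMI) matrix of the counts \citep{levy,beam}. To decide which edges are real, one needs the sampling distribution of the resulting estimator.

\citet{arora} explained the near low rank of the PMI matrix through a log-linear model driven by a hidden discourse vector, and \citet{lu} studied estimation in such a model for EHR data. \citet{qiu} proved concentration for co-occurrence matrices of Markov chains. \citet{fan} derived the normal limit of one empirical PMI value from independent pairs. The result that concerns us is Theorem~3.6 of \citet{xu}, on the asymptotic normality of each entry of the rank-truncated PMI matrix when the records are dependent and the vocabulary grows. The only earlier proof we know is theirs, and it takes some twenty auxiliary statements. It concentrates and expands the partition function, applies exponential inequalities for Markov chains, and computes covariances of counts case by case. It then controls aligned eigenvectors, matrix square roots and pseudo-inverses.

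\subsection{Our Contributions}

We keep the division of the error in \citet{xu} into a bias, a linear term and a spectral remainder, and shorten the treatment of each.

First, the temporal dependence is removed in one step. The assumptions force the conditional law of a code to be very close to uniform. We can therefore couple the records with independent uniform sequences, and a variance bound lets us exchange the two centered count matrices. For uniform sequences, every linear statistic we need is a multiple of a sum of orthonormal terms, so there are no covariances to compute. Independent records appear in \citet[Section~2.3.2]{xu} as a null model for estimating variances. Here they prove the theorem for the dependent model itself.

Second, the bias bound comes from parity. The odd and even parts of the softmax function are uncorrelated, and this removes the third-order term.

Lastly, we linearize the truncated matrix directly and never estimate its eigenvectors. This expansion is known; see \citet[Corollary~2 and Theorem~3]{vu} and, with a better constant than ours, \citet[Lemma~3.1]{huang}. We prove the version we need in a few lines.

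The other tools are classical: maximal coupling \citep{lindvall}, the correlation inequality of \citet{gebelein}, blocking as in \citet{hr}, Lindeberg's theorem and Weyl's inequality. No result of \citet{xu} is used.

\subsection{Paper Organization}

Section~\ref{sec:method} recalls the model and the estimator. Section~\ref{sec:theory} states the results and compares them with the original, and Section~\ref{sec:con} concludes. All proofs are completed in Supplementary Sections~\ref{sec:bias} and~\ref{sec:normal}.

\section{Method}\label{sec:method}

\subsection{Notation}

Limits are taken as the vocabulary size $d\to\infty$. As in \citet{xu}, the window size $q$ is fixed. The other model parameters, and the entry under study, may depend on $d$. Implied constants depend only on $q$ and on the constants in the assumptions. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. The maximum and the sum of the absolute entries are $\|\cdot\|_{\max}$ and $\|\cdot\|_1$. For a random matrix, $\|A\|_{L^2}=(\E\|A\|_F^2)^{1/2}$. Let $\delta_{jk}$ be the Kronecker delta, and put
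\[
J=I_d-\one\one^\top/d,\qquad S_{jk}=(e_je_k^\top+e_ke_j^\top)/2 .
\]
For any orthogonal projection $\Pi$, direct expansion gives
\begin{equation}\label{eq:proj}
2\|\Pi S_{jk}\Pi\|_F^2=\Pi_{jj}\Pi_{kk}+\Pi_{jk}^2 .
\end{equation}

\subsection{Generative Model for the Longitudinal Records}

There are $n$ independent patients. Patient $i$ has a record $w_{i,1},\dots,w_{i,T_i}\in[d]$, and $T=n^{-1}\sum_iT_i$. The hidden discourse vectors form the stationary chain
\[
c_{i,1}=r_{i,1},\qquad c_{i,t+1}=\sqrt\alpha\,c_{i,t}+\sqrt{1-\alpha}\,r_{i,t+1},\qquad \alpha=1-(\log d)/p^2,
\]
where the $r_{i,t}$ are independent $\mathcal N(0,I_p/p)$ vectors. Given the discourse vectors, the codes are independent, and $w_{i,t}$ has law $\pi(c_{i,t})$, where
\[
\pi_j(c)=\frac{\exp(V_j^\top c)}{\sum_{k=1}^d\exp(V_k^\top c)} .
\]
The embeddings $V_j^\top$ are the rows of a deterministic matrix $V\in\mathbb R^{d\times p}$. Omitting the patient index, define
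\[
p_j=\E\,\pi_j(c_1),\qquad p_{jk}=\frac1q\sum_{u=1}^q\E\,\pi_j(c_1)\pi_k(c_{1+u}),\qquad \PMI_{jk}=\log\frac{p_{jk}}{p_jp_k}.
\]
Since $(c_1,c_{1+u})$ is exchangeable, $p_{jk}=p_{kj}$. The model is identified by the centering condition $V^\top\bp=0$, where $\bp=(p_1,\dots,p_d)^\top$. The target of inference is
\[
M=\alpha_pVV^\top,\qquad \alpha_p=\frac1{qp}\sum_{u=1}^q\alpha^{u/2}.
\]

\subsection{Estimation through Low-Rank Approximation}

Let $N=\sum_i(T_i-q)=n(T-q)$. The count matrices and empirical frequencies are
\[
\CC^{(i)}=2\sum_{t=1}^{T_i-q}\sum_{u=1}^qS_{w_{i,t},w_{i,t+u}},\qquad
\hat p_{jk}=\frac1{2qN}\sum_{i=1}^n\CC^{(i)}_{jk},\qquad \hat p_j=\sum_k\hat p_{jk}.
\]
Set $\hPMI_{jk}=\log\{\hat p_{jk}/(\hat p_j\hat p_k)\}$. We will see that all $\hat p_{jk}$ are positive with probability tending to one, so the convention for zero counts is immaterial. The low-rank estimator $\tPMI$ keeps the $p$ eigenvalues of $\hPMI$ of largest magnitude and sets the others to zero.

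With $\CC^{(i)}_j=\sum_k\CC^{(i)}_{jk}$, the variance parameters of \citet{xu} are
\[
\sigma_{jk}^2=\frac1n\sum_{i=1}^n\Big(\frac{T_i-q}{T-q}\Big)^2
\Var\bigg(\frac{\CC^{(i)}_{jk}}{\E\CC^{(i)}_{jk}}-\frac{\CC^{(i)}_j}{\E\CC^{(i)}_j}-\frac{\CC^{(i)}_k}{\E\CC^{(i)}_k}\bigg),
\qquad \Sigma_E=(\sigma_{jk}^2)_{j,k\in[d]}.
\]
Because $\E\CC^{(i)}_{jk}=2q(T_i-q)p_{jk}$ and the patients are independent,
\begin{equation}\label{eq:L}
\sigma_{jk}^2=n\,\E L_{jk}^2,\qquad\text{where}\quad
L_{jk}=\frac{\hat p_{jk}-p_{jk}}{p_{jk}}-\frac{\hat p_j-p_j}{p_j}-\frac{\hat p_k-p_k}{p_k}.
\end{equation}

\section{Theoretical Properties}\label{sec:theory}

Write $M=U\operatorname{diag}(\kappa_1^2,\dots,\kappa_p^2)U^\top$ with $U^\top U=I_p$ and $\kappa_1\ge\dots\ge\kappa_p>0$. Put $\kappa=\kappa_1$, $\xi=\kappa_p/\kappa_1$, $P=UU^\top$ and $P_\perp=I_d-P$. The following are Assumptions 3.1--3.3 of \citet{xu}.

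\begin{assumption}\label{a1}
$p\gtrsim\log^2d$, $\ \log p\lesssim\log\log d$, and $\min_iT_i\gtrsim p^2\log d$.
\end{assumption}

\begin{assumption}\label{a2}
Every row of $U$ satisfies $p^2/(\xi d)\lesssim\|U_{j,\cdot}\|\lesssim\sqrt{p/d}$.
\end{assumption}

\begin{assumption}\label{a3}
$\xi\gtrsim1/\log d$ and $d^6(\log^4d)(nT)^{-1/2}\xi^{-6}\lesssim\kappa^2\lesssim d\,p^{-1/2}(nT)^{-1/4}$.
\end{assumption}

\begin{remark}[Three Scales]
The argument depends on the noise level, the size of the logits and the eigengap:
\[
\nu=\frac d{\sqrt{qN}},\qquad \eps=\max_j\frac{\|V_j\|}{\sqrt p},\qquad \lambda=\kappa^2\xi^2 .
\]
Assumption~\ref{a1} gives $p=d^{o(1)}$, $p\alpha_p\to1$ and $N/(nT)\to1$. The other two assumptions then give
\[
\eps^2\lesssim\kappa^2p/d\lesssim p^{1/2}N^{-1/4}\lesssim d^{-5},
\]
where the last step compares the lower and upper bounds on $\kappa^2$. In particular $N\gtrsim d^{20}$, and
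\begin{equation}\label{eq:scales}
\eps^2\lesssim d^{-5},\qquad \eps^4\lesssim p\nu/d,\qquad \nu\lesssim d^{-9},\qquad \lambda\gtrsim d^5\nu,\qquad d^{-2}\lesssim P_{jj}\lesssim p/d .
\end{equation}
\end{remark}

We begin with the bias. The last bound below is the max-norm bound of \citet[Theorem~3.4]{xu}. Our proof is in Section~\ref{sec:bias}.

\begin{proposition}\label{prop:bias}
Under Assumptions \ref{a1}--\ref{a3}, uniformly in $j$ and $k$,
\[
\E|d\pi_j(c_1)-1|\lesssim\eps,\qquad dp_j=1+O(\eps^2),\qquad d^2p_{jk}=1+O(\eps^2),
\]
and $\|\PMI-M\|_{\max}\lesssim\eps^4\lesssim\kappa^4p^2/d^2$.
\end{proposition}

The next lemma describes the sampling error of the whole empirical PMI matrix. It is proved in Section~\ref{sec:emp}.

\begin{lemma}\label{lem:G}
Under Assumptions \ref{a1}--\ref{a3}, the records can be coupled with a random symmetric matrix $G$ that has the following properties.
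\begin{enumerate}
\item[(a)] $\|L-G\|_{L^2}=o(\nu)$ and $\|\hPMI-\PMI-G\|_F=o_P(\nu)$.
\item[(b)] For every deterministic symmetric $H$, the variable $\langle H,G\rangle$ has mean zero and variance $\nu^2\|JHJ\|_F^2$. Along any sequence of such matrices with $JHJ\ne0$,
\[
\frac{\langle H,G\rangle}{\nu\|JHJ\|_F}\Longrightarrow\mathcal N(0,1).
\]
\end{enumerate}
\end{lemma}

The main theorem follows by applying the lemma to one matrix $H$; see Section~\ref{sec:main}.

\begin{theorem}\label{thm:main}
Let $\widetilde\Sigma=(P\circ P)\Sigma_E+\Sigma_E(P\circ P)$, where $\circ$ is the entrywise product. Under Assumptions \ref{a1}--\ref{a3}, for any sequence of entries $(w,w')\in[d]\times[d]$,
\[
\sqrt{\frac{n}{\widetilde\Sigma_{ww'}}}\,\big(\tPMI_{ww'}-\alpha_pV_w^\top V_{w'}\big)\Longrightarrow
\begin{cases}\mathcal N(0,1),&w\ne w',\\ \mathcal N(0,2),&w=w'.\end{cases}
\]
Moreover, uniformly over the entries,
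\begin{equation}\label{eq:Sigma}
\widetilde\Sigma_{ww'}=(1+o(1))\,\frac{d^2(P_{ww}+P_{w'w'})}{2qT}\lesssim\frac{dp}T .
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the Original Statement]
Theorem~3.6 of \citet{xu} also assumes $n\to\infty$ and $nT\ge T_id^2\log^2d$ for every $i$. We need neither. Its variance bound $\|\widetilde\Sigma\|_{\max}\lesssim dp^2/(T\xi^4)$ follows from \eqref{eq:Sigma}, since $\xi\le1\le p$.
\end{remark}

\begin{remark}[Diagonal Entries]
The original statement gives the limit $\mathcal N(0,1)$ also for $w=w'$, and that case needs the correction above. The two summands of $\widetilde\Sigma$ account for the terms $(PL)_{ww'}$ and $(LP)_{ww'}$ of the error. On the diagonal these terms coincide, so their variances do not simply add. The variance estimator (2.10) of \citet{xu} does contain the cross term, and tests of edges use only $w\ne w'$.

The correction is not vacuous. Take $d=2^m$, $p=m^2$, $T_i=d$, $n=d^{23}$ and $\kappa_1^2=\dots=\kappa_p^2=d^{-11/2}$. Let the columns of $\sqrt d\,U$ be distinct nontrivial characters of the group $\{\pm1\}^m$, and let $V=\kappa\alpha_p^{-1/2}U$. Translating the group amounts to changing signs of coordinates of $c$, so $\bp=\one/d$ and $V^\top\bp=0$. All hypotheses of the original theorem then hold for large $m$.
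\end{remark}

\section{Conclusion}\label{sec:con}

Under the assumptions of \citet{xu}, the empirical PMI matrix fluctuates to first order as it would for independent uniform codes. The normal limit of the low-rank estimator follows from this fact and from deterministic estimates. We obtain the remainder bounds in probability, which is what the theorem requires, and do not reprove the exponential tail bounds in their supplement. The coupling relies on the very small logits that their assumptions force. A vocabulary with strongly unequal frequencies lies outside both their theorem and ours.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{S\arabic{theorem}}

\section{Properties of the Population PMI Matrix}\label{sec:bias}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
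Let $c\sim\mathcal N(0,I_p/p)$, $x_j=V_j^\top c$ and $\bar x=d^{-1}\sum_kx_k$. Each $x_j$, and also $\bar x$, is a centered Gaussian variable of variance at most $\eps^2=o(1)$. For $|s|\le1$ put
\[
f_j(s)=d\pi_j(sc)=\frac{e^{sx_j}}{Z(s)},\qquad Z(s)=\frac1d\sum_ke^{sx_k}.
\]
For fixed $m\ge0$ and $r\ge1$, the $m$th derivative of $e^{sx_j}$ has $L^r$ norm $O(\eps^m)$. By Minkowski's inequality, so does that of $Z(s)$. Jensen's inequality gives $1/Z(s)\le e^{-s\bar x}$, which has $L^r$ norm $O(1)$. The quotient rule and H\"older's inequality therefore give $\|f_j^{(m)}(s)\|_{L^2}\lesssim\eps^m$ for $m\le3$.

Write $d\pi_j(c)=1+g_j(c)+h_j(c)$, where
\[
g_j=\frac{f_j(1)-f_j(-1)}2\ \text{ is odd in $c$},\qquad h_j=\frac{f_j(1)+f_j(-1)}2-1\ \text{ is even in $c$}.
\]
Since $f_j(0)=1$ and $f_j'(0)=x_j-\bar x$, Taylor's formula with integral remainder yields
\[
\|g_j-(x_j-\bar x)\|_{L^2}\lesssim\eps^3,\qquad \|h_j\|_{L^2}\lesssim\eps^2 .
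\]
Hence $\E|d\pi_j(c)-1|\lesssim\eps$ and $dp_j=1+\E h_j=1+O(\eps^2)$. The centering condition gives $\bar x=\sum_k(1/d-p_k)x_k$, so $\|\bar x\|_{L^2}\lesssim\eps^3$, and thus $\|g_j-x_j\|_{L^2}\lesssim\eps^3$.

The pair $(c_1,c_{1+u})$ has the same law as its negative. An odd function of one vector is therefore uncorrelated with an even function of the other, and
\begin{align*}
d^2(p_{jk}-p_jp_k)
&=\frac1q\sum_{u=1}^q\Big\{\Cov\big(g_j(c_1),g_k(c_{1+u})\big)+\Cov\big(h_j(c_1),h_k(c_{1+u})\big)\Big\}\\
&=\frac1q\sum_{u=1}^q\frac{\alpha^{u/2}V_j^\top V_k}p+O(\eps^4)=M_{jk}+O(\eps^4).
\end{align*}
As $|M_{jk}|\le\eps^2$, we conclude that $d^2p_{jk}=1+O(\eps^2)$ and
\[
\PMI_{jk}=\log\Big(1+\frac{M_{jk}+O(\eps^4)}{1+O(\eps^2)}\Big)=M_{jk}+O(\eps^4).\qedhere
\]
\end{proof}

\section{Asymptotic Normality of the Estimators}\label{sec:normal}

\subsection{Coupling with Uniform Records}

Given all discourse vectors, draw the pairs $z_{i,t}=(w_{i,t},y_{i,t})$ independently from the maximal coupling of $\pi(c_{i,t})$ and the uniform law on $[d]$. That is, put mass $\min\{\pi_j(c_{i,t}),1/d\}$ on each $(j,j)$ and couple the remaining masses independently. Then the $w_{i,t}$ follow the model and the $y_{i,t}$ are i.i.d.\ uniform. By Proposition~\ref{prop:bias},
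\begin{equation}\label{eq:couple}
\PP(w_{i,t}\ne y_{i,t})=\frac12\sum_j\E|\pi_j(c_{i,t})-1/d|\lesssim\eps .
\end{equation}

\begin{lemma}\label{lem:var}
Let $\Psi_{i,t}=\Psi(z_{i,t},\dots,z_{i,t+q})$ for a matrix-valued function $\Psi$. Then
\[
\bigg\|\frac{d^2}N\sum_{i=1}^n\sum_{t=1}^{T_i-q}(\Psi_{i,t}-\E\Psi_{i,t})\bigg\|_{L^2}\lesssim d\,p\,\nu\,\|\Psi_{1,1}\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Gebelein's inequality states that if $X,Y$ are jointly Gaussian standard vectors with $\E XY^\top=\theta I$, then
\[
|\Cov(f(X),g(Y))|\le|\theta|\{\Var f(X)\Var g(Y)\}^{1/2}
\]
for all square-integrable $f,g$. (The covariance equals $\sum_{m\ge1}\theta^m\E f_m(X)g_m(X)$, where $f_m,g_m$ are the Hermite components of degree $m$.)

By summing over entries, we may assume that $\Psi$ is scalar. Fix a patient and a lag $\ell>q$. Conditional independence and the Markov property give the identity in
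\[
\Cov(\Psi_t,\Psi_{t+\ell})=\Cov\big(\E[\Psi_t\mid c_{t+q}],\,\E[\Psi_{t+\ell}\mid c_{t+\ell}]\big)\le\alpha^{(\ell-q)/2}\,\E\Psi_1^2 ,
\]
and Gebelein's inequality with stationarity gives the bound. For $0\le\ell\le q$ the covariance is at most $\E\Psi_1^2$. Patients are independent, so the double sum has variance at most
\[
N\Big(2q+1+\frac2{1-\sqrt\alpha}\Big)\E\Psi_1^2\lesssim Np^2\,\E\Psi_1^2 .
\]
The claim follows because $d^2/\sqrt N=\sqrt q\,d\nu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:G}}\label{sec:emp}

Let $\Delta_{jk}=d^2(\hat p_{jk}-p_{jk})$, and let $\Delta^0$ be the same centered matrix computed from the uniform records $y$. We take $G=J\Delta^0J$.

\medskip\noindent{\it Part (a).}
Apply Lemma~\ref{lem:var} first to $q^{-1}\sum_uS_{w_t,w_{t+u}}$, whose Frobenius norm is at most one. Then apply it to $q^{-1}\sum_u(S_{w_t,w_{t+u}}-S_{y_t,y_{t+u}})$. This matrix has Frobenius norm at most two, and by \eqref{eq:couple} it vanishes outside an event of probability $O(\eps)$. Using \eqref{eq:scales}, we obtain
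\begin{equation}\label{eq:key}
\|\Delta\|_{L^2}\lesssim dp\nu=o(1),\qquad
\|\Delta-\Delta^0\|_{L^2}\lesssim dp\nu\sqrt\eps\lesssim pd^{-1/4}\nu=o(\nu).
\end{equation}
The entries of $\Delta$ sum to zero, so
\[
(J\Delta J)_{jk}=d^2(\hat p_{jk}-p_{jk})-d(\hat p_j-p_j)-d(\hat p_k-p_k).
\]
Each of these three terms is at most $\|\Delta\|_F$ in absolute value. By Proposition~\ref{prop:bias}, each differs from the corresponding term of $L_{jk}$ in \eqref{eq:L} by a factor $1+O(\eps^2)$. Since $\|J\|=1$, it follows that
\[
\|L-G\|_{L^2}\lesssim d\eps^2\|\Delta\|_{L^2}+\|\Delta-\Delta^0\|_{L^2}=o(\nu).
\]
By \eqref{eq:key}, the event $\|\Delta\|_F\le1/4$ has probability tending to one. On this event, for large $d$, the three relative errors in \eqref{eq:L} are at most $1/2$ in absolute value for all $j,k$. Thus every $\hat p_{jk}$ is positive, and $\log(1+x)=x+O(x^2)$ gives
\[
\|\hPMI-\PMI-L\|_F\lesssim d\|\Delta\|_F^2=O_P(d^3p^2\nu^2)=o_P(\nu).
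\]

\medskip\noindent{\it Part (b).}
Put $K=JHJ$, so that $\langle H,G\rangle=\langle K,\Delta^0\rangle$. We may assume $K\ne0$. The rows and columns of $K$ sum to zero, so
\[
\frac{\langle H,G\rangle}{\nu\|K\|_F}=\frac1{\sqrt{qN}}\sum_{i=1}^n\sum_{t=1}^{T_i-q}\sum_{u=1}^q\zeta_{i,t,u},
\qquad \zeta_{i,t,u}=\frac{d\,K_{y_{i,t},y_{i,t+u}}}{\|K\|_F}.
\]
Each $\zeta$ satisfies $|\zeta|\le d$ and $\E\zeta^2=1$, and averaging it over either of its two codes gives zero. Of any two distinct terms, one involves a position that the other does not. The $qN$ terms are therefore centered and orthonormal, which proves the claims on the mean and variance.

Cut each record into consecutive blocks of $d$ positions, the last possibly shorter. Delete the terms whose two positions lie in different blocks. For such a term, $t$ is one of the last $q$ positions of a full block, and this happens for at most a fraction $q/d$ of the indices $t\le T_i-q$. By orthonormality, the deleted part of the normalized sum has variance at most $q/d$, and the variance of the rest tends to one. The rest is a sum of independent centered variables, one for each block, each bounded by $qd\cdot d/\sqrt{qN}=qd\nu\to0$. Lindeberg's theorem gives the normal limit. \qed

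\subsection{Upper Bound for the Spectral Remainder}

\begin{lemma}\label{lem:trunc}
Let $W$ be symmetric with $\|W\|\le\lambda/2$, and let $\widetilde M$ be the truncation of $M+W$ to its $p$ eigenvalues of largest magnitude. Then
\[
\|\widetilde M-M-(W-P_\perp WP_\perp)\|\le12\|W\|^2/\lambda .
\]
\end{lemma}

\begin{proof}
Let $R=M+W-\widetilde M$ be the discarded part, and let $D=\widetilde M-M=W-R$. Write $^+$ for the pseudo-inverse. Weyl's inequality for singular values gives $\|R\|\le\|W\|$ and $\|\widetilde M^+\|\le2/\lambda$. In particular $\|D\|\le2\|W\|$. From $\widetilde MR=0$ and $P_\perp M=0$ we get
\[
PR=M^+MR=-M^+DR,\qquad
P_\perp DP_\perp=P_\perp\widetilde M\widetilde M^+\widetilde MP_\perp=P_\perp D\widetilde M^+DP_\perp .
\]
Hence $\|RP\|=\|PR\|\le2\|W\|^2/\lambda$ and $\|P_\perp DP_\perp\|\le8\|W\|^2/\lambda$. The matrix to be bounded equals $P_\perp DP_\perp-PR-P_\perp RP$.
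\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Put $\delta=\delta_{ww'}$ and $\rho^2=P_{ww}+P_{w'w'}$. Then $|P_{ww'}|\le\rho^2$, and $1/d\lesssim\rho\lesssim\sqrt{p/d}$ by \eqref{eq:scales}.

\medskip\noindent{\it Step 1: the normalization.}
Lemma~\ref{lem:G}(b) with $H=S_{jk}$, together with \eqref{eq:proj}, gives $\E G_{jk}^2=(1+\delta_{jk}+O(1/d))\nu^2/2$. By Lemma~\ref{lem:G}(a) and \eqref{eq:L}, we have $\sigma_{jk}^2/n=(1+o(1))(1+\delta_{jk})\nu^2/2$ uniformly in $j,k$. Since $\sum_kP_{jk}^2=P_{jj}$,
\begin{equation}\label{eq:norm}
\widetilde\Sigma_{ww'}/n=(1+o(1))(\rho^2+2P_{ww'}^2)\nu^2/2=(1+o(1))\rho^2\nu^2/2 .
\end{equation}
This proves \eqref{eq:Sigma}.

\medskip\noindent{\it Step 2: the linear functional.}
Let $H=S_{ww'}-P_\perp S_{ww'}P_\perp$. The map $A\mapsto P_\perp AP_\perp$ is an orthogonal projection for the Frobenius inner product, so \eqref{eq:proj} gives
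\[
2\|H\|_F^2=1+\delta-(1-P_{ww})(1-P_{w'w'})-(\delta-P_{ww'})^2=(1+\delta)\rho^2+O(\rho^4).
\]
Explicitly, $H$ is the symmetric part of $ae_{w'}^\top+e_wb^\top-ab^\top$, where $a=Pe_w$ and $b=Pe_{w'}$ have norm at most $\rho$. Hence
\begin{equation}\label{eq:H1}
\|H\|_1\le2\sqrt d\,\rho+d\rho^2\lesssim\sqrt{dp}\,\rho .
\end{equation}
The centering condition gives $a^\top\bp=b^\top\bp=0$, so $H\bp=(p_{w'}a+p_wb)/2$. By Proposition~\ref{prop:bias},
\[
\|H\one\|\le d\|H\bp\|+\|H\|_F\|\one-d\bp\|\lesssim\rho+\rho\sqrt d\,\eps^2\lesssim\rho .
\]
Therefore $\|H-JHJ\|_F\le2\|H\one\|/\sqrt d=o(\rho)$, and
\begin{equation}\label{eq:JHJ}
\|JHJ\|_F^2=(1+o(1))(1+\delta)\rho^2/2 .
\end{equation}

\medskip\noindent{\it Step 3: the errors.}
Let $W=\hPMI-M$. Lemma~\ref{lem:G} and Proposition~\ref{prop:bias} give
\[
\|W\|\le\|G\|_F+o_P(\nu)+O(d\eps^4)=O_P(d\nu)=o_P(\lambda).
\]
So Lemma~\ref{lem:trunc} applies with probability tending to one. Since $(W-P_\perp WP_\perp)_{ww'}=\langle H,W\rangle$, it yields
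\[
\tPMI_{ww'}-M_{ww'}=\langle H,G\rangle+\langle H,\hPMI-\PMI-G\rangle+\langle H,\PMI-M\rangle+O_P(d^2\nu^2/\lambda).
\]
The second term is $o_P(\rho\nu)$ by Lemma~\ref{lem:G}(a) and the Cauchy--Schwarz inequality. By \eqref{eq:H1} and \eqref{eq:scales}, the third is $O(\|H\|_1\eps^4)=O(p^{3/2}d^{-1/2}\rho\nu)=o(\rho\nu)$. The fourth is $O_P(d^{-3}\nu)=o_P(\rho\nu)$. Thus
\[
\tPMI_{ww'}-M_{ww'}=\langle H,G\rangle+o_P(\rho\nu).
\]
By Lemma~\ref{lem:G}(b), \eqref{eq:JHJ} and \eqref{eq:norm}, the variable $\langle H,G\rangle$ is centered and asymptotically normal, with variance $(1+o(1))(1+\delta)\widetilde\Sigma_{ww'}/n\asymp\rho^2\nu^2$. Slutsky's theorem completes the proof. \qed

\end{document}
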